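\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{The Minimax Value of Stochastic Side Information\\ for Every Class of Binary Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a forecaster that predicts an arbitrary binary sequence after seeing each symbol through a noisy channel. It is compared with a possibly infinite class of binary experts who do not see the channel output. We determine the order of growth of the minimax regret for every class and every channel. For a symmetric channel and a class of finite Littlestone dimension, the regret over $n$ rounds is $r\kappa(n)$ up to an additive $O(\min\{\kappa(n),\ln\ln n\})$. Here the integer $r$ is the thicket density of the class, and $\kappa(n)$ is the number of iterations of the channel's ROC curve that take $1/n$ to $1/2$. For the binary symmetric channel and the Gaussian channel we obtain the regret up to an additive constant. In particular, Gaussian side information of variance $\sigma^2$ reduces the regret from order $\sqrt n$ to $r\sigma\sqrt{2\ln n}+O(1)$.
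\end{abstract}

\section{Introduction}

In online learning, a forecaster predicts a sequence one symbol at a time and is judged by its regret to the best member of an expert class \cite{CL}. For binary prediction without side information, the order of the regret is known for every class. Littlestone \cite{Lit} introduced the dimension $d$ that governs the noiseless problem. Ben-David, P\'al and Shalev-Shwartz \cite{BPS} showed that it also governs the regret, and Alon et al.\ \cite{Alon} obtained the sharp order $\sqrt{dn}$.

Jia, Wu, Evans and Zhu \cite{JWEZ} asked how much the regret improves if the forecaster, but not the experts, observes the current symbol through a memoryless channel. They called this observation \emph{sequential side information} (SSI). Their upper bound for $N$ experts is $\sqrt{(n/2)\ln(N+1)}$ plus a term that is negative when the SSI beats the experts on all sequences. For binary experts that term vanishes and their lower bound is eventually negative, so every rate between $0$ and $\sqrt n$ remains possible.

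Faster rates are known in related models. Neu and Zhivotovskiy \cite{NZ} let the forecaster abstain at cost $\delta<1/2$, which is equivalent to SSI through a binary symmetric channel (Section~\ref{sec:bsc}). They proved the upper bounds $\frac{\ln N}{2(1-2\delta)}$ and $\frac{d\ln(en/d)}{2(1-2\delta)}$. Bhaskara et al.\ \cite{BGIKM}, Russo et al.\ \cite{Russo} and Di Gregorio et al.\ \cite{DGLR} obtained fast rates from queries about the current losses, for finitely many experts or convex action sets. Livni and Singla \cite{LS} studied a different kind of preview, in which a random part of the labelled sequence is revealed before the game.

These results do not say what a given channel is worth against a given class. In this paper we answer that question. We attach to the channel two functions $\kappa_0,\kappa_1$, obtained by iterating its two ROC curves, and to the class three integers $r_0,r_1,r\le d$. For every informative channel and every class with $d<\infty$, the minimax regret $R(n)$ satisfies
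\[
1+R(n)=\Theta\big(1+r_0\kappa_0(n)+r_1\kappa_1(n)\big).
\]
For a symmetric channel, where $\kappa_0=\kappa_1=\kappa$, we also prove $R(n)=r\kappa(n)+O(\ln\ln n)$. For the two channels considered in \cite{JWEZ}, the binary symmetric channel and the Gaussian channel, we obtain respectively
\[
R(n)=\frac{r\ln n}{\ln\frac{1-\delta}{\delta}}+O(1)
\qquad\text{and}\qquad
R(n)=r\sigma\sqrt{2\ln n}+O(1).
\]
Thus the growth of the regret depends on the rare, decisive outputs of the channel and not on its error probability. For example, replacing a Gaussian observation by its maximum likelihood estimate, as the algorithm of \cite{JWEZ} does, raises the best possible regret from order $\sqrt{\ln n}$ to order $\ln n$ for every infinite class with $d<\infty$.

The usual method replaces the class by about $n^d$ experts and runs exponential weights, which costs order $\ln n$ at a fixed learning rate. To get below this, we sort the rounds of the dual game by how much the SSI helps in them. We prove a betting inequality for each initial segment of that order and combine the inequalities by summation by parts.

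\section{Problem Formulation and Main Results}

\subsection{Prediction with Experts and Stochastic Side Information}

An expert class is a nonempty set $\cH\subseteq\{0,1\}^{\mathcal X}$. For instance, $N$ experts with arbitrary binary advice are the coordinate functions on $\mathcal X=\{0,1\}^N$. A channel is a known pair of distributions $W_0\neq W_1$ on a measurable space.

The environment fixes a sequence $(x_t,y_t)\in\mathcal X\times\{0,1\}$, $t\le n$. In round $t$ the forecaster sees $x_t$ and an independent draw $S_t\sim W_{y_t}$, predicts $\hat y_t\in[0,1]$, and then sees $y_t$. The minimax expected regret is
\[
R(n)=\inf_{\text{forecaster}}\ \sup_{(x_t,y_t)_{t\le n}}\Big\{\E\sum_{t=1}^n|\hat y_t-y_t|-\min_{h\in\cH}\sum_{t=1}^n|h(x_t)-y_t|\Big\}.
\]

A \emph{test} is a measurable map $\phi$ from channel outputs to $[0,1]$. The loss is affine in $\hat y_t$, so we may average over past SSI and assume that $\hat y_t=\phi_t(S_t)$, where the test $\phi_t$ is determined by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. Appending rounds labelled by the best expert cannot decrease the regret. Hence $R(n)$ is nonnegative and nondecreasing.

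Throughout, $C$ denotes a positive constant that depends only on the channel and may change from line to line.

\begin{definition}[Channel]
For $y\in\{0,1\}$, $\alpha\ge0$ and $z>0$, let
\[
T_y(\alpha)=\sup\{\E_{W_y}\phi:\ \E_{W_{1-y}}\phi\le\alpha\},\qquad
\kappa_y(z)=\min\{j\ge0:\ T_y^{\circ j}(1/z)\ge\tfrac12\},
\]
where $T_y^{\circ j}$ is the $j$-th iterate of the ROC curve $T_y$. The channel is \emph{symmetric} if $T_0=T_1$.
\end{definition}

Iterated ROC curves also describe group privacy in the work of Dong, Roth and Su \cite{DRS}. We record some basic facts, dropping the index $y$. The function $T$ is concave and nondecreasing, so $T(\alpha)/\alpha$ is nonincreasing. Take an event $A$ with $W_y(A)>W_{1-y}(A)$. The test $(1+\mathbf 1_A-W_{1-y}(A))/2$ shows that $\lambda:=2T(1/2)>1$. Therefore, with $c_1=\lceil1/\log_2\lambda\rceil$,
\begin{equation}\label{eq:double}
T(\alpha)\ge\lambda\alpha\ \ \text{for }\alpha\le\tfrac12,\qquad \kappa(z)\le\kappa(2z)\le\kappa(z)+c_1 .
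\end{equation}

\begin{definition}[Expert class]
For $U\subseteq\cH$ write $U_{x,y}=\{h\in U:h(x)=y\}$. Let $\emptyset\ne Y\subseteq\{0,1\}$, and let $k,m\ge0$ be integers. We call $U$ \emph{$(k,m)$-hard for $Y$} if $U\neq\emptyset$ and one of the following holds:
\begin{itemize}
\item $\min\{k,m\}=0$;
\item for some $x\in\mathcal X$ and $y\in Y$, the set $U_{x,y}$ is $(k-1,m-1)$-hard and $U_{x,1-y}$ is $(k,m-1)$-hard.
\end{itemize}
Let $r_Y$ be the supremum of those $k$ for which $\cH$ is $(k,m)$-hard for all $m$. We write $r_0,r_1,r$ for $Y=\{0\},\{1\},\{0,1\}$.
\end{definition}

Hardness is preserved when $U$ grows or when $k$ or $m$ decreases. The Littlestone dimension $d$ is the supremum of those $m$ for which $\cH$ is $(m,m)$-hard, so $r_0,r_1\le r\le d$. Moreover, $r=0$ exactly when $\cH$ is finite. Indeed, a $(1,m)$-hard class has more than $m$ members, while an infinite class can always be split at some $x$ into a nonempty part and an infinite part. The indicators of sets of size at most $k$ in an infinite domain have $r_1=r=d=k$.

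These integers are not new. For $Y=\{0,1\}$ the recursion describes the extended mistake trees of Zhang and Chaudhuri \cite{ZC}, and $r_1+1$ is the effective width of Raman et al.\ \cite{RSRT}. The integer $r$ is the thicket density of Bhaskar \cite{Bha}, as we check in Section~\ref{sec:bsc}.

\subsection{Minimax Expected Regret: Upper Bound}

Let $V(p)=\min_\phi\{p\,\E_{W_1}(1-\phi)+(1-p)\E_{W_0}\phi\}$ be the Bayes risk of one round. For a history $\omega$ of length $n$, put $\Phi(\omega)=-\min_h\sum_t|h(x_t)-y_t|$. For shorter histories, put
\begin{equation}\label{eq:phi}
\Phi(\omega)=\sup_{x\in\mathcal X,\ 0<p<1}\big\{V(p)+p\,\Phi(\omega,x,1)+(1-p)\Phi(\omega,x,0)\big\}.
\end{equation}
Algorithm~\ref{alg} is the standard backward-induction forecaster for this recursion (compare \cite{AABR}). Our task is to evaluate $\Phi$.

\begin{algorithm}[h]
\caption{Minimax forecaster with SSI}\label{alg}
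\begin{algorithmic}[1]
\STATE Set $\omega=\emptyset$;
\FOR{$t=1$ to $n$}
\STATE Observe $x_t$ and choose a test $\phi_t$ minimising $\max_{y}\{\E_{W_y}|\phi-y|+\Phi(\omega,x_t,y)\}$;
\STATE Observe $S_t$ and predict $\hat y_t=\phi_t(S_t)$;
\STATE Observe $y_t$ and append $(x_t,y_t)$ to $\omega$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal P$ be the partition $\{\{0\},\{1\}\}$. For a symmetric channel we may instead take $\mathcal P=\{\{0,1\}\}$. For $Y\in\mathcal P$, let $\kappa_Y$ be the common value of $\kappa_y$, $y\in Y$.

\begin{theorem}\label{th:upper}
Let $m\le n$. Suppose that for each $Y\in\mathcal P$ the class $\cH$ is not $(k_Y+1,m)$-hard for $Y$, where $0\le k_Y<m$. Then the regret of Algorithm~\ref{alg}, and hence $R(n)$, is at most
\[
\sum_{Y\in\mathcal P}\Big[k_Y\,\kappa_Y(n/m)+Cm\min\big\{1+\kappa_Y(n/m),\ \ln\ln(16n/m)\big\}\Big].
\]
A summand with $k_Y=0$ may be replaced by $Cm$.
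\end{theorem}

We prepare the proof with a reduction and two lemmas.

\paragraph{Reduction to a stochastic environment.}
The pairs $(\E_{W_0}\phi,\E_{W_1}\phi)$ form a compact convex set. By the minimax theorem, the minimum in line 3 is therefore at most $\Phi(\omega)$. Telescoping shows that the regret is at most $\Phi(\emptyset)$. By \eqref{eq:phi}, $\Phi(\emptyset)$ is the supremum of
\begin{equation}\label{eq:dual}
\E\Big[\sum_tV(p_t)-\min_h\sum_t|h(x_t)-y_t|\Big]
\end{equation}
over environments that choose $(x_t,p_t)$ as a function of the past and draw $y_t\sim\mathrm{Ber}(p_t)$.

Fix such an environment. Let $\bar y_t$ be the less likely outcome, with ties broken arbitrarily. Let $q_t\le1/2$ be its probability, and let $z_t=\mathbf 1\{y_t=\bar y_t\}$. By the definitions of $V$ and $T_y$,
\begin{equation}\label{eq:gamma}
V(p_t)=q_t(1-\gamma_t),\qquad \gamma_t:=\sup_{\alpha\ge0}\Big\{T_{\bar y_t}(\alpha)-\frac{1-q_t}{q_t}\,\alpha\Big\}\ge0 .
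\end{equation}
Call round $t$ a \emph{hit} of $h$ if $h(x_t)=\bar y_t=y_t$, and a \emph{miss} of $h$ if $h(x_t)=\bar y_t\ne y_t$. Then $\sum_tz_t-\sum_t|h(x_t)-y_t|$ is the number of hits minus the number of misses. Let $G_Y(h)$ be this difference over the rounds with $\bar y_t\in Y$. Since $z_t$ has conditional mean $q_t$, the quantity \eqref{eq:dual} is at most $\sum_{Y\in\mathcal P}\Pi_Y$, where
\[
\Pi_Y=\E\Big[\max_hG_Y(h)-\sum_{t:\,\bar y_t\in Y}z_t\gamma_t\Big].
\]
In words, the environment gains when one expert foresees many surprises, and it pays $\gamma_t$ for each surprise. From now on we fix $Y$, write $k,T,\kappa$ without indices, and ignore all rounds with $\bar y_t\notin Y$.

\paragraph{Levels.}
We next show that cheap surprises must be improbable. For $b\ge1$ let
\[
f(b)=\inf\{\alpha\ge0:T(\alpha)\ge e^{-b}\},\qquad \epsilon(b)=\ln\frac{e^{-b}}{f(b)}\in(0,\infty].
\]
Because $T(\alpha)/\alpha$ is nonincreasing, $\epsilon$ is nondecreasing. By \eqref{eq:double}, $\epsilon(b)\ge\epsilon_0:=\ln\lambda$. Put $\bar\epsilon(b)=\epsilon(b)+\ln(1-1/b)$. Fix a sufficiently large integer $b_0\ge2$, depending only on the channel. In particular, we require $\bar\epsilon(b_0)\ge\epsilon_0/2$.

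Let $L=\max\{b_0,\lceil\ln(n/m)\rceil\}$. The \emph{level} $b_t$ of round $t$ is the largest integer $b\in[b_0,L]$ with $\gamma_t\le e^{-b}/b$. If there is no such integer, we set $b_t=0$. The \emph{weight} of the round is
\[
w_t=\frac{c_0e^{-b_t}}{b_t+1},\qquad\text{where } c_0=\frac{e^{-b_0}}{b_0}.
\]
When $k=0$ we make one change: we take $L=b_0$ and give weight $0$ to the rounds of level $L$.

Levels and weights are determined before $y_t$ is drawn. We have $w_t\le\gamma_t$ if $b_t<L$, and $w_t\le m/n$ if $b_t=L$. So with $\Gamma_t=\sum_{s\le t}z_sw_s$ and $\Gamma=\Gamma_n$,
\begin{equation}\label{eq:Pi}
\Pi_Y\le\E\big[\max_hG_Y(h)-\Gamma\big]+m .
\end{equation}
If $b_t=b\ge b_0$, letting $\alpha\downarrow f(b)$ in \eqref{eq:gamma} gives $e^{-b}-\frac{1-q_t}{q_t}f(b)\le e^{-b}/b$. That is,
\begin{equation}\label{eq:odds}
\frac{1-q_t}{q_t}\ge e^{\bar\epsilon(b_t)} .
\end{equation}

Let $\mathcal B$ be either $\{0\}$ or $\{b_0,\dots,L\}$. We call functions $u,v$ on $\mathcal B$ \emph{fair stakes} if they are bounded below by a constant $s_0>0$ depending only on the channel, and
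\[
q_te^{u(b_t)}+(1-q_t)e^{-v(b_t)}\le1\qquad\text{whenever } b_t\in\mathcal B .
\]
For $\mathcal B=\{b_0,\dots,L\}$, this inequality follows from \eqref{eq:odds} if
\begin{equation}\label{eq:fair}
e^{u(b)}-1\le e^{\bar\epsilon(b)}\big(1-e^{-v(b)}\big).
\end{equation}
Below, $\Lambda$ denotes a random variable of the form $Z+m+m\ln(1+\Gamma/m)$, where $Z\ge0$ and $\E Z\le1$.

\begin{lemma}\label{lem:bet}
For any fair stakes there is a $\Lambda$ with the following property. Let $h\in\cH$ and $\theta\in\mathcal B$, and consider only the rounds with level in $\mathcal B\cap[0,\theta]$. Then there is a set $J$ of at most $k$ hits of $h$ such that
\begin{equation}\label{eq:bet}
\sum_{\text{hits }t\notin J}u(b_t)-\sum_{\text{misses }t}v(b_t)\le\sum_{t\in J}b_t+C\big(\Lambda+m\ln(\theta+2)\big).
\end{equation}
\end{lemma}

\begin{proof}
We construct a randomised gambler who tries to guess $\theta$ and $h$. The idea of guessing the rounds in which a version space should be updated comes from \cite{BPS}.

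\emph{Bets.} Let $\xi_t=u(b_t)$ if $z_t=1$, and $\xi_t=-v(b_t)$ otherwise. Conditionally on the past, $\E e^{\xi_t}\le1$. The identity $e^{\xi/2}=(1+e^\xi)/(2\cosh(\xi/2))$ then gives $\E e^{\xi_t/2}\le e^{-c}$, where $c=\ln\cosh(s_0/2)>0$. By H\"older's inequality,
\[
\E\exp\big((1-\eta)\xi_t+2c\eta\big)\le1\qquad(0\le\eta\le\tfrac12).
\]
The gambler starts with capital $1$. It draws an integer $\theta\ge0$ with probability $\frac1{(\theta+1)(\theta+2)}$ and sets $\eta=1/(\theta+2)$. A bet in round $t$ multiplies the capital by $\exp((1-\eta)\xi_t+2c\eta)$.

\emph{Strategy.} The gambler keeps a state $(U,i,j)$ such that $U$ is not $(i,j)$-hard for $Y$. It starts at $(\cH,k+1,m)$ and stops playing if $U$ becomes empty. While $U\neq\emptyset$ we have $i,j\ge1$. The gambler acts only in rounds with level in $\mathcal B\cap[0,\theta]$. With $y=\bar y_t$, each such round is of one of two types.
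\begin{itemize}
\item[I.] $U_{x_t,y}$ is not $(i-1,j-1)$-hard. The gambler does not bet. If $z_t=1$, it then moves to $(U_{x_t,y},i-1,j-1)$ with probability $\pi_t=w_t/(1+\Gamma_t/m)$.
\item[II.] Otherwise, $U_{x_t,1-y}$ is not $(i,j-1)$-hard. In the $\ell$-th round of this type, before seeing $y_t$, the gambler moves to $(U_{x_t,1-y},i,j-1)$ with probability $\frac m{2(m+\ell)}$. If it does not move, it bets.
\end{itemize}
Every bet is placed before the outcome is seen, so the final capital has mean at most $1$. Let $M$ be its conditional mean given $y_1,\dots,y_n$, and let $Z=\max\{\ln M,0\}$. Then $\E Z\le\E M\le1$.

\emph{The run that follows $h$.} Fix the outcomes, $h$ and $\theta$. Consider the run in which the gambler draws $\theta$, moves in a type I round exactly when it is a hit of $h$, and moves in a type II round exactly when $h(x_t)\ne\bar y_t$. In this run $h\in U$ at all times, so $i,j\ge1$ at all times. Hence there are fewer than $m$ moves, and the set $J$ of type I moves has at most $k$ elements.

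The gambler bets on all hits outside $J$, on some of the misses, and on nothing else. Let $N$ be the number of bets, and let $\Sigma$ be the left side of \eqref{eq:bet}. The logarithm of the final capital is at least $(1-\eta)\Sigma+2c\eta N$.

We now bound the negative logarithm of the probability of this run. All move probabilities are at most $1/2$, and $-\ln(1-\pi)\le2\pi$ for $\pi\le1/2$.
\begin{itemize}
\item The draw of $\theta$ contributes at most $2\ln(\theta+2)$.
\item A move at $t\in J$ contributes at most $b_t+\ln((\theta+1)/c_0)+\ln(1+\Gamma/m)$.
\item The other type I rounds contribute at most $2\sum_tz_t\pi_t\le2\int_0^\Gamma\frac{dg}{1+g/m}=2m\ln(1+\Gamma/m)$.
\item There are at most $N+m$ type II rounds. Their moves contribute at most $m\ln(4+2N/m)$, and their bets at most $\sum_{\ell\le N+m}\frac m{m+\ell}\le m\ln(2+N/m)$.
\end{itemize}
Since $M$ is at least the probability of the run times its capital,
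\[
(1-\eta)\Sigma\le\sum_{t\in J}b_t+C\big(\Lambda+m\ln(\theta+2)\big)+2m\ln(4+2N/m)-2c\eta N .
\]
Maximising over $N\ge0$ bounds the last two terms by $Cm\ln(\theta+2)$. Finally, multiply by $1/(1-\eta)=1+1/(\theta+1)\le2$. This adds at most $k$ to the first term, because $\sum_{t\in J}b_t\le k\theta$.
\end{proof}

\paragraph{Rounds of level zero.}
Write $G_Y=G^0+G^+$, where $G^0$ counts the rounds of level $0$. For $0<s<1$, the stakes $u=\ln(1+s)$ and $v=-\ln(1-s)$ are fair on $\{0\}$, since $q_t\le1/2$. Choose $s$ so small that $0\le1-u/v\le c_0/2$. An expert has at most $\Gamma/c_0$ hits of level $0$. Dividing \eqref{eq:bet} by $v$ therefore gives $G^0(h)\le\Gamma/2+C\Lambda$.

For any fixed $C$, the expression $Cm\ln(1+\Gamma/m)-\Gamma/2$ is at most a constant times $m$. Hence \eqref{eq:Pi} shows that, for every deterministic number $\Xi$,
\begin{equation}\label{eq:reduce}
G^+(h)\le\Xi+C\Lambda\ \text{ for all }h\qquad\Longrightarrow\qquad\Pi_Y\le\Xi+Cm .
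\end{equation}

To bound $G^+$ we use summation by parts in the following form. If $D_0=B_0=0$, if $D_j\le B_j$ for all $j$, and if $\mu_1\ge\mu_2\ge\dots\ge0$, then
\begin{equation}\label{eq:abel}
\sum_j\mu_j(D_j-D_{j-1})\le\sum_j\mu_j(B_j-B_{j-1}).
\end{equation}

\begin{lemma}\label{lem:concave}
Let $u,v$ be fair stakes on $\{b_0,\dots,L\}$, with $u$ nondecreasing. Let $K$ be concave and nondecreasing on $[0,\infty)$, with $K(0)=0$. Suppose that
\[
K(b+u(b))\ge K(b)+1\quad\text{and}\quad v(b)K(b)\le b\qquad(b=b_0,\dots,L).
\]
Then for all $h$,
\[
G^+(h)\le kK(L)+C\Lambda+Cm\sum_{b=b_0}^L\frac{K(b)}{b^2}.
\]
\end{lemma}

\begin{proof}
List the positive levels of the hits of $h$, with multiplicity, as $\beta_1\le\dots\le\beta_P$. Put $F_i=\beta_i+u(\beta_i)$, and $F_i=0$ for $i\le0$. Define
\[
D_j=\sum_{i=1}^ju(\beta_i)-\sum_{i=j-k+1}^jF_i,\qquad
B(\theta)=\sum_{\text{misses }t:\ b_0\le b_t\le\theta}v(b_t)+C\big(\Lambda+m\ln(\theta+2)\big).
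\]
Then $D_j-D_{j-1}=F_{j-k}-\beta_j$.

We claim that $D_j\le B(\beta_j)$ for all $j\ge1$. If $j$ is the last index of its level, this follows from Lemma~\ref{lem:bet}, because $F_i$ is nondecreasing. On a maximal block $j_0<j\le j_1$ of equal levels, the increments of $D$ are nondecreasing. Hence $D_j\le\max\{D_{j_0},D_{j_1}\}\le B(\beta_j)$, which proves the claim.

Let $\mu_j$ be the slope of the chord of $K$ between $F_{j-k}$ and $\beta_j$. If these points coincide, use the right derivative. Both points are nondecreasing in $j$. By concavity, $\mu_j$ is nonincreasing and $0\le\mu_j\le K(\beta_j)/\beta_j$. Apply \eqref{eq:abel} with $B_j=B(\beta_j)$. Its left side is
\[
\sum_{j=1}^P\big(K(F_{j-k})-K(\beta_j)\big)\ge P-k-kK(L).
\]
Since $K(\theta)/\theta$ is nonincreasing, its right side is at most
\[
\sum_{\theta=b_0}^L\frac{K(\theta)}\theta\big(B(\theta)-B(\theta-1)\big),\qquad\text{where }B(b_0-1):=0 .
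\]
Each miss contributes at most $1$ to this sum, because $v(b)K(b)\le b$. As $K(b_0)/b_0\le1/s_0$, the other terms contribute at most $C\Lambda+Cm\sum_bK(b)/b^2$. The lemma follows, since $G^+(h)$ is $P$ minus the number of misses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose first that $\epsilon(b)=\infty$ for some $b$, and take $b_0\ge b$. By \eqref{eq:odds} every round has level $0$, so \eqref{eq:reduce} gives $\Pi_Y\le Cm$. We may thus assume that $\epsilon$ is finite.

Put $a_0=b_0$ and $a_{j+1}=a_j+\epsilon(a_j)$, so that $e^{-a_{j+1}}=f(a_j)$. Let $j^*$ be the first index with $a_{j^*}\ge L$. If $a_j<L$, induction on $i$ gives $T^{\circ i}(e^{-L})<e^{-a_{j-i}}<1/2$ for all $i\le j$. Hence $j^*\le\kappa(e^L)$. Also, the integral of $1/\epsilon$ over $[a_j,a_{j+1}]$ is at most $1$. Using \eqref{eq:double}, we obtain
\begin{equation}\label{eq:orbit}
\sum_{b=b_0+1}^L\frac1{\epsilon(b)}\le\int_{b_0}^L\frac{db}{\epsilon(b)}\le j^*\le\kappa(n/m)+C .
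\end{equation}

\emph{The bound with the $\ln\ln$ term.} Take $u(b)=v(b)=\min\{\bar\epsilon(b),L\}$. These stakes are nondecreasing and satisfy \eqref{eq:fair}. They also satisfy $1/u(b)\le1/\epsilon(b)+C/b$. Let $D(\theta)$ be the sum of $u(b_t)$ over the hits minus its sum over the misses, both restricted to levels in $[b_0,\theta]$. By Lemma~\ref{lem:bet},
\[
D(\theta)\le k\theta+ku(\theta)+C\big(\Lambda+m\ln(\theta+2)\big).
\]
Apply \eqref{eq:abel} with weights $1/u(\theta)$. Its left side is $G^+(h)$, so
\[
G^+(h)\le C\Lambda+\sum_{b=b_0+1}^L\frac{k+k\big(u(b)-u(b-1)\big)+Cm/b}{u(b)}\le k\kappa(n/m)+Cm\ln L+C\Lambda .
\]
The last step uses \eqref{eq:orbit} and $\sum_b(u(b)-u(b-1))/u(b)\le\ln(L/s_0)$. By \eqref{eq:reduce},
\[
\Pi_Y\le k\kappa(n/m)+Cm\ln L .
\]
Here $\ln L\le C\ln\ln(16n/m)$. If $k=0$, then $L=b_0$ and the bound is $Cm$.

\emph{The bound with the $1+\kappa$ term.} If $\epsilon\le4$ everywhere, then $L\le b_0+4j^*$, and the previous bound suffices by \eqref{eq:orbit}. Otherwise choose $b_0$ with $\epsilon(b_0)>4$. Then $u=\epsilon/2$ and $v=1$ satisfy \eqref{eq:fair}.

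Let $K(b)=\int_0^bg(s)\,ds$, where $g(s)=1/u(a_j)$ for the least $j$ with $s\le a_{j+1}+u(a_j)$. The function $g$ is nonincreasing and at most $1/2$. So $K$ is concave and $v(b)K(b)\le b$. If $a_j\le b\le a_{j+1}$, then $g\ge1/u(a_j)$ on $[b,b+u(a_j)]$, and therefore $K(b+u(b))\ge K(b)+1$.

For $j\ge1$, the $j$-th piece of $g$ has length at most $3u(a_j)$. Hence $K(L)\le b_0+3+3j^*$. Lemma~\ref{lem:concave}, together with \eqref{eq:orbit} and \eqref{eq:reduce}, now gives $\Pi_Y\le Cm(1+\kappa(n/m))$. Summing over $Y\in\mathcal P$ completes the proof.
\end{proof}

\subsection{Minimax Expected Regret: Lower Bound}

The main term of Theorem~\ref{th:upper} is needed for each individual class, and not only for the worst class of a given dimension.

\begin{theorem}\label{th:lower}
For every $Y\in\mathcal P$ and every integer $k$ with $1\le k\le r_Y$,
\[
R(n)\ge k\,\kappa_Y(n/k)-Ck .
\]
\end{theorem}

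\begin{proof}
Fix a forecaster. Its tests are determined by the instances and the past outcomes, so a sequence built by inspecting these tests is a fixed sequence. The case $n=1$ is trivial, so let $2^I\le n<2^{I+1}$ with $I\ge1$. Put $c_2=(\lambda/(\lambda-1))^2$ and $A=2(c_2+kc_1)$.

\emph{Phases.} For $i=1,\dots,I$, phase $i$ has $2^{I-i}$ rounds, a parameter $\tau=A2^{i-I}$, and a goal $g_i=\kappa(1/\tau)$. Note that $g_I=0$. Within a phase, define thresholds by
\[
\alpha_0=\tau,\qquad\alpha_{j+1}=T(\alpha_j)+\tau .
\]
Let $e_j=T^{\circ j}(\tau)$. By \eqref{eq:double}, $e_{j+1}\ge\lambda e_j$ for $j<g_i$. Since $T(s\alpha)\le sT(\alpha)$ for $s\ge1$, induction gives $\alpha_j\le e_j\sum_{l=0}^j\lambda^{-l}$ for $j\le g_i$. Moreover, $e_j\le\lambda^{j-g_i}$ for $1\le j\le g_i$. Thus
\begin{equation}\label{eq:thr}
\sum_{j=1}^{g_i}\alpha_j\le c_2 .
\end{equation}

\emph{Trials.} The environment maintains a hard set $U$, starting from $\cH$, which is $(k,n+k)$-hard. While the current phase has rounds left, it runs trials. In a trial it takes a pair $(x,y)$ witnessing the hardness of $U$, sets a counter $j=0$, and presents $x$ repeatedly. In each round it computes the expected loss $\alpha$ that the forecaster would suffer on the outcome $1-y$.
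\begin{itemize}
\item If $\alpha\ge\alpha_j$, the outcome is $1-y$ and $j$ decreases by one.
\item If $\alpha<\alpha_j$, the outcome is $y$ and $j$ increases by one. By the definition of $T$, the forecaster's expected loss is then at least $1-T(\alpha_j)$.
\end{itemize}
The trial \emph{succeeds} as soon as $j=g_i$, and $U$ is then replaced by $U_{x,y}$. It \emph{fails} if $j$ reaches $-1$ or the phase ends first, and $U$ is then replaced by $U_{x,1-y}$.

The environment stops after $k$ successes. This happens in phase $I$ at the latest, since trials succeed there without using any round. Each failure uses at least one round, so there are at most $n+k$ trials and a witness is always available. The final set $U$ is nonempty. Fix $h\in U$.

\emph{Regret in one trial.} Let $X$ be the forecaster's expected loss in the trial minus the loss of the constant prediction $1-y$. Consider $X+\sum_{l=1}^j\alpha_l$, where the sum is empty for $j\le0$. This quantity grows by at least $\tau$ in an upward step and in a step from $0$ to $-1$. It does not decrease in the other downward steps, and these are no more numerous than the upward steps. So after a trial of $\ell$ rounds it is at least $\tau\ell/2$. By \eqref{eq:thr}, the regret to $h$ in the trial is at least
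\[
\frac{\tau\ell}2+\begin{cases}0&\text{if the counter reached }-1,\\ -c_2&\text{if the trial was cut off by the end of the phase},\\ g_i-c_2&\text{if the trial succeeded}.\end{cases}
\]

\emph{Total regret.} Suppose the last success occurs in phase $i$. In each of the $i-1$ earlier phases, the terms $\tau\ell/2$ add up to $A/2$ and at most one trial is cut off. Apart from its successes, such a phase therefore contributes at least $A/2-c_2=kc_1$. By \eqref{eq:double}, each success contributes at least $g_i-c_2\ge g_1-(i-1)c_1-c_2$. The total is at least $k(g_1-c_2)$.

Since $A\le Ck$, we have $g_1\ge\kappa(n/(4A))\ge\kappa(n/k)-C$. We label any remaining rounds by $h$, which cannot decrease the regret to $h$.
\end{proof}

Combining the two bounds gives the characterisation. Let $V^*=\max_pV(p)$, which is positive unless $W_0$ and $W_1$ are mutually singular.

\begin{theorem}\label{th:main}
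Let $\cH$ have Littlestone dimension $d$. In (ii) and (iii), the class and the channel are fixed and $n\to\infty$.
\begin{itemize}
\item[(i)] If $d=\infty$, then $R(n)=nV^*$.
\item[(ii)] If $d<\infty$, then $1+R(n)=\Theta\big(1+r_0\kappa_0(n)+r_1\kappa_1(n)\big)$.
\item[(iii)] If $d<\infty$ and the channel is symmetric, then
\[
r\kappa(n)-O(1)\le R(n)\le r\kappa(n)+O\big(\min\{\kappa(n),\ln\ln n\}\big).
\]
\item[(iv)] If $V^*>0$ and $n>d\ge1$, the supremum of $R(n)$ over all classes of dimension $d$ is
\[
\Theta\big(d\,[1+\kappa_0(n/d)+\kappa_1(n/d)]\big),
\]
with constants that depend only on the channel.
\end{itemize}
\end{theorem}

\begin{proof}
The minimax test of one round loses at most $V^*$ on either outcome, and every test loses at least $V^*$ on some outcome. Choosing that outcome along a shattered tree gives $V^*\min\{n,d\}\le R(n)\le nV^*$. This proves (i).

For (ii) and (iii), apply Theorem~\ref{th:upper} with $k_Y=r_Y$ and a large fixed $m$. Apply Theorem~\ref{th:lower} with $k=r_Y$ whenever $r_Y\ge1$. By \eqref{eq:double}, dividing $n$ by a constant changes $\kappa_Y(n)$ by $O(1)$.

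For the upper bound in (iv), take $k_Y=d$ and $m=d+1$. For the lower bound, apply Theorem~\ref{th:lower} to the sets of size at most $d$ in an infinite domain and to their complements, and use $R(n)\ge dV^*$.
\end{proof}

\section{Examples}

We now return to the two channels of \cite{JWEZ} and remove the $\ln\ln n$ term for both. In this section $\cH$ is any class of finite Littlestone dimension.

\subsection{SSI via a Binary Symmetric Channel}\label{sec:bsc}

Let $S_t\in\{0,1\}$ differ from $y_t$ with probability $\delta\in(0,1/2)$. The tests $\phi=0$, $\phi=1$ and $\phi(s)=s$ have expected losses $(0,1)$, $(1,0)$ and $(\delta,\delta)$ on the two outcomes. Every test is dominated by a mixture of these. The problem is therefore the same as prediction with abstention at cost $\delta$.

\begin{corollary}\label{cor:bsc}
For the binary symmetric channel, with $\eta=\ln\frac{1-\delta}\delta$,
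\[
R(n)=\frac{r\ln n}{\eta}+O(1).
\]
\end{corollary}

\begin{proof}
We have $T(\alpha)=e^\eta\alpha$ for $\alpha\le\delta$, and $T(\delta)>1/2$. Hence $\kappa(n)=\eta^{-1}\ln n+O(1)$, and Theorem~\ref{th:main} gives the lower bound.

For the upper bound, call a map from finite instance sequences to $\{0,1\}$ a \emph{rule}. Suppose that $U$ is not $(k,m)$-hard for $\{0,1\}$. We claim that there is a list of at most $2^m(n+1)^{k-1}$ rules such that, on each instance sequence of length $n$, each $h\in U$ agrees with some listed rule in every round.

An empty $U$ needs no rule. Otherwise $k,m\ge1$, and we use induction on $n$, the case $n=0$ being trivial. The list may be chosen separately for each first instance $x$, and there are two cases.
\begin{itemize}
\item Neither $U_{x,0}$ nor $U_{x,1}$ is $(k,m-1)$-hard. Then $2\cdot2^{m-1}n^{k-1}$ rules suffice.
\item Some $U_{x,y}$ is not $(k-1,m-1)$-hard. If $k\ge2$, then $2^{m-1}n^{k-2}+2^mn^{k-1}\le2^m(n+1)^{k-1}$ rules suffice. If $k=1$, then $U_{x,y}$ is empty and $2^m$ rules suffice.
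\end{itemize}
This proves the claim. We apply it to $\cH$ with $k=r+1$ and a large fixed $m$.

Now run Vovk's aggregating algorithm \cite{Vovk} on the list, with weights $\exp(-\eta\cdot\text{loss})$. Let $\pi$ be the fraction of the weight on the label $1$. On the outcome $y$ the total weight is multiplied by $e^{-\eta\ell_y}$, where
\[
e^{-\eta\ell_0}=1-\pi+\pi e^{-\eta},\qquad e^{-\eta\ell_1}=\pi+(1-\pi)e^{-\eta}.
\]
The point $(\ell_0,\ell_1)$ lies on the convex arc $e^{-\eta\ell_0}+e^{-\eta\ell_1}=1+e^{-\eta}$ from $(0,1)$ to $(1,0)$. The tangents at the two ends meet at $(\delta,\delta)$. The arc thus lies in the triangle spanned by these three points, so some test has expected losses $(\ell_0,\ell_1)$. Using this test and telescoping gives regret at most $\eta^{-1}\ln(2^m(n+1)^r)$.
\end{proof}

This replaces the coefficient $d/(2(1-2\delta))$ in the upper bound of \cite[Corollary 13]{NZ} by the exact coefficient $r/\eta$.

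The proof also identifies $r$. By the claim, $\cH$ realises $O(n^r)$ leaves of any instance tree of depth $n$. Conversely, $(r,n)$-hardness gives a tree with $\sum_{i\le r}\binom ni$ realised leaves. So $r$ is the growth exponent of this count, which is the definition of thicket density in \cite{Bha}.

\subsection{SSI via a Gaussian or Log-concave Channel}

Let $S_t=y_t+\zeta_t$, where the noise has a positive, even, log-concave density. Write $\Psi(z)=\mathbb P(\zeta_t>z)$.

\begin{corollary}\label{cor:gauss}
Suppose that $\Psi(z)\le\exp(-z^\nu)$ for some $\nu>1$ and all large $z$. Then
\[
R(n)=r\,\Psi^{-1}(1/n)+O(1).
\]
In particular, for $\mathcal N(0,\sigma^2)$ noise, $R(n)=r\sigma\sqrt{2\ln n}+O(1)$. For this noise and $n>d\ge1$, the supremum of $R(n)$ over all classes of dimension $d$ is within $Cd$ of $d\sigma\sqrt{2\ln(n/d)}$.
\end{corollary}

\begin{proof}
The likelihood ratio is monotone. By the Neyman--Pearson lemma, the channel is symmetric and $T(\Psi(z))=\Psi(z-1)$. Let $Q(b)=\Psi^{-1}(e^{-b})$. Since $\Psi$ is log-concave, $Q$ is increasing and concave. It satisfies
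\[
Q(b+\epsilon(b))=Q(b)+1,\qquad \kappa(z)=\lceil Q(\ln z)\rceil\ \ (z\ge2),\qquad Q(b)=O(b^{1/\nu})\ \ (b\to\infty).
\]
The lower bounds now follow from Theorem~\ref{th:lower}.

For the upper bounds we apply Lemma~\ref{lem:concave} with $A=6(1+2/\epsilon_0)$ and
\[
u(b)=\epsilon(b)+2\ln(1-1/b),\qquad v(b)=\ln b,\qquad K(b)=\int_0^b\Big(1+\frac A{1+s}\Big)Q'(\max\{s,1\})\,ds .
\]
The stakes satisfy \eqref{eq:fair}, because $e^{u}=e^{\bar\epsilon}(1-e^{-v})$. The function $K$ is concave. Concavity of $Q$ gives $Q'(s)=O(s^{1/\nu-1})$, so $K=Q+O(1)$ on $[1,\infty)$. Hence $\sum_bK(b)/b^2$ converges, and $v(b)K(b)\le b$ for all $b\ge b_0$ once $b_0$ is large.

It remains to check the increment of $K$. Take $b_0\ge6/\epsilon_0$, and for $b\ge b_0$ put $\rho=3/(b\epsilon(b))\le1/2$. Then $(1-\rho)\epsilon(b)\le u(b)\le\epsilon(b)$, so $Q(b+u(b))-Q(b)\ge1-\rho$ by concavity. On $[b,b+u(b)]$ we have $1+s\le(1+2/\epsilon_0)\,b\epsilon(b)$, that is, $A/(1+s)\ge2\rho$. Therefore
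\[
K(b+u(b))-K(b)\ge(1+2\rho)(1-\rho)\ge1 .
\]

Lemma~\ref{lem:concave} and \eqref{eq:reduce}, with $Y=\{0,1\}$, now give
\[
R(n)\le kQ(L)+Cm\le k\kappa(n/m)+Cm
\]
whenever $\cH$ is not $(k+1,m)$-hard and $k<m\le n$. Take $k=r$ with a large fixed $m$, or take $k=d$ and $m=d+1$. For Gaussian noise, $|\kappa(z)-\sigma\sqrt{2\ln z}|\le C$ for all $z\ge1$.
\end{proof}

The number $\Psi^{-1}(1/n)$ is the typical size of the largest of the $n$ noise values. Each unit of thicket density costs the forecaster this amount once over the whole game.

\subsection{Other Channels}

Theorem~\ref{th:main}(ii) gives further rates directly.

\begin{example}
For an erasure channel that reveals the outcome with positive probability, $T(0)>0$ and $\kappa$ is bounded. Every class of finite Littlestone dimension then has bounded regret.
\end{example}

\begin{example}
Let $S_t$ be exponential with mean $1+sy_t$, where $s>0$. Then $T_1(\alpha)=\alpha^{1/(1+s)}$ and $T_0(\alpha)=1-(1-\alpha)^{1+s}$ on $[0,1]$. So $\kappa_1(n)=\Theta(\ln\ln n)$ and $\kappa_0(n)=\Theta(\ln n)$. The indicators of single points of an infinite domain have $(r_0,r_1)=(0,1)$ and regret $\Theta(\ln\ln n)$. Their complements have regret $\Theta(\ln n)$.
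\end{example}

\section{Conclusion and Future Works}

We have determined the order of growth of the minimax regret with stochastic side information, for every class of binary experts and every known memoryless channel. For symmetric channels with $\kappa(n)/\ln\ln n\to\infty$, the leading constant is the thicket density of the class. For the binary symmetric and Gaussian channels, the formula is accurate to an additive constant.

Some leading constants remain undetermined. For an asymmetric channel, our bounds place the regret between $\max_yr_y\kappa_y(n)$ and $\sum_yr_y\kappa_y(n)$, up to $O(\ln\ln n)$. For symmetric channels with $\kappa(n)=O(\ln\ln n)$ that fall outside Corollary~\ref{cor:gauss}, we have proved only the order. Algorithm~\ref{alg} needs the horizon and the channel, and it is not computationally efficient. Efficient forecasters, unknown channels and real-valued experts are natural next steps.

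\end{document}
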